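# A SHORT PROOF OF SCHICK'S THEOREM ON EFFICIENT ESTIMATION IN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

> Schick (1993, Theorem 5.3) derived a linear expansion for estimates that use a residual-based kernel estimate of the error score and do not split the sample. The theorem assumes finite Fisher information, together with accuracy and stability conditions on auxiliary estimates. We give a short, self-contained proof under the same conditions and bandwidth rates. The score estimate is controlled in one Sobolev norm, and its leave-one-out and leave-two-out versions are never formed. If observations are discarded, the expansion has one more term than was printed in 1993, and an example shows that this term cannot be dropped in general. It vanishes when all observations are kept.

*AMS subject classifications.* 62G20, 62G05.

*Key words and phrases.* Semiparametric regression, efficient influence function, score function, Sobolev norm, residuals.

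**1. Introduction.** Consider a response $Y=r(Z)+\varepsilon$, where the error $\varepsilon$ is independent of the covariate $Z$ and has an unknown density $f$ with finite Fisher information. Efficient influence functions for functionals of $r$ involve the score $\ell=-f'/f$, so an efficient procedure has to estimate $\ell$. It is natural to compute a kernel estimate $\hat\ell$ from the residuals and to evaluate it at the same residuals. The difficulty lies in this double use of the data.

Bickel (1982), Schick (1986) and Klaassen (1987) avoid the difficulty by splitting the sample. Schick (1987, 1989) replaced splitting by a leave-one-out argument. Theorem 5.3 of Schick (1993) carries this out for general regression models, and it underlies the nonparametric and semiparametric constructions of that paper. Forrester, Hooper, Peng and Schick (2003) weaken the leave-one-out conditions by conditioning. Chen, Syrgkanis and Austern (2022) use leave-one-out stability of nuisance estimates in general moment problems. Yu, Mammen and Park (2011) treat a residual-based score estimate in an additive model, with symmetric errors and a smoother kernel.

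The 1993 proof studies how $\hat\ell$ reacts to individual observations. It rebuilds $\hat\ell$ from residuals in which one or two responses have been integrated out. It then bounds seven auxiliary sums and checks the four hypotheses of a conditioning lemma for both $\hat\ell$ and $\hat\ell'$; see Lemmas 10.1–10.5 there.

We show that this stability analysis of $\hat\ell$ is unnecessary. With $a$ the bandwidth, put

$$\|g\|^2=a^{-1}\int g^2\,dx+a\int (g')^2\,dx. \tag{1.1}$$

In this norm $\hat\ell$ is close to a nonrandom function, and the two terms in the distance are exactly the last two rates that Schick assumes. Up to a negligible smoothing error, the relevant empirical process is a linear functional of small norm for (1.1). The Cauchy–Schwarz inequality then controls its value at the difference, however $\hat\ell$ depends on the data.

Several ingredients are known. The variance inequality behind Proposition 2.5 is the one in Lemma 10.3 of Schick (1993). We derive it from the commutation identity that appears in Decreusefond and Halconruy (2019). Bounding an empirical process on a Hilbert ball by the norm of a vector-valued mean is also standard; see Giné (1975) and Bartlett and Mendelson (2002). Proposition 2.4 is modeled on the kernel bounds in Schick's Lemmas 10.1 and 10.2, and (2.7) comes from his Proposition 5.5. Our contribution is to combine these ideas through (1.1) with no loss in the rates. We prove all of them below.

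One qualification is needed. The 1993 statement allows observations to be discarded, and in that case it omits a term and can fail. We identify the term, and so obtain the printed conclusion in every case in which it is true; see Remark 2.3. The text of the correction by Schick (1995) was not available to us, and we claim no priority for this observation.

Section 2 states the theorem and derives it from three propositions, which are proved in Section 3.

NOTATION. We usually suppress the index $n$. The letter $C$ denotes constants that depend only on $k$, $F$ and $\psi$ below, and $|g|_\infty$ is the supremum norm. We write $\mathbb E$ for conditional expectation given $Z_1,\dots,Z_n$. The operator $\mathbb E_i$ integrates out $\varepsilon_i$ alone, and $D_i=I-\mathbb E_i$. By the conditional Markov inequality, an $O_p$ or $o_p$ bound for $\mathbb EX$, where $X\ge0$, also holds for $X$. We use this without comment.

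**2. Construction of efficient estimates.** The following setting contains that of Schick (1993, Section 5), where $r_n$ is the regression function along a local sequence of parameters.

2.1 ASSUMPTION. For each $n$, the pairs $(Y_j,Z_j)$, $j=1,\dots,n$, are independent and identically distributed, with $Y_j=r_n(Z_j)+\varepsilon_j$. Here $Z_j\sim G$ and $\varepsilon_j\sim F$ are independent. The distribution $F$ has an absolutely continuous density $f$, and $\ell=-(f'/f)1_{\{f>0\}}$ satisfies $J=\int\ell^2\,dF<\infty$. The function $\psi\in L_2(F)$ has bounded first and second derivatives, and $\int\psi\,dF=0$. The functions $q_n$ are measurable and $\mathbb R^m$-valued, and the $\mathbb R^p$-valued functions $s_n$ converge in $L_2(G)$. The $m\times p$ matrices $M_n$ and the vectors $\mu_n\in\mathbb R^m$ converge.

With $\bar s_n=\int s_n\,dG$, the statistic to be matched is

$$\Lambda_n=\frac1n\sum_{j=1}^n\Big[q_n(Z_j)+M_n\big(s_n(Z_j)-\bar s_n\big)\ell(\varepsilon_j)+\mu_n\psi(\varepsilon_j)\Big].$$

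Schick explains how to choose these quantities so that an estimate equal to $\Lambda_n+o_p(n^{-1/2})$ is efficient.

Let $\hat q_j,\hat r_j,\hat s_j,\hat M,\hat\mu$ be estimates of $q_n(Z_j),r_n(Z_j),s_n(Z_j),M_n,\mu_n$. Let $W\subset\{1,\dots,n\}$ be the set of retained indices, chosen on the basis of the covariates only. Write

$$N=|W|,\qquad \operatorname{av}x_j=\frac1N\sum_{j\in W}x_j,\qquad \delta_j=\hat r_j-r_n(Z_j),\qquad\hat\varepsilon_j=\varepsilon_j-\delta_j.$$

Take positive numbers $a=a_n\to0$ and $b=b_n\to0$ and a kernel $k$. Put $k_a(x)=k(x/a)/a$ and

$$\hat f(x)=\operatorname{av}k_a(x-\hat\varepsilon_j),\qquad \hat\ell=-\frac{\hat f'}{\hat f+b},$$

$$\hat J=\operatorname{av}\hat\ell'(\hat\varepsilon_j),\qquad\hat\Psi=\operatorname{av}\psi'(\hat\varepsilon_j),\qquad\hat s_*=\operatorname{av}\hat s_j.$$

The estimate under study is

$$\hat\chi_n=\operatorname{av}\Big[\hat q_j+\hat M(\hat s_j-\hat s_*)\hat\ell(\hat\varepsilon_j)+\hat\mu\psi(\hat\varepsilon_j)\Big].$$

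Its expansion involves the terms

$$T_n=\operatorname{av}\Big[\hat q_j-q_n(Z_j)-\big\{\hat M(\hat s_j-\hat s_*)\hat J+\hat\mu\hat\Psi\big\}\delta_j\Big],\qquad Q_n=\operatorname{av}q_n(Z_j)-\frac1n\sum_{j=1}^nq_n(Z_j).$$

The conditions below are Schick's, except that we do not require $k$ to be symmetric or to have a second moment.

CONDITION K. The kernel $k$ is a three times continuously differentiable density, and $|k^{(i)}|\le Ck$ for $i=1,2,3$.

CONDITION M. $\hat M-M_n=o_p(1)$ and $\hat\mu-\mu_n=o_p(1)$.

CONDITION R. For some $\alpha,\alpha_*>0$,

$$R_1=\operatorname{av}\mathbb E\delta_j^2=O_p(n^{-2\alpha}),\qquad R_2=\sum_{j\in W}\mathbb E|D_j\delta_j|^2=O_p(n^{-\alpha_*}),$$

$$R_3=\operatorname{av}\sum_{i:\,i\ne j}\mathbb E|D_i\delta_j|^2=O_p(n^{-2\alpha}).$$

CONDITION S. There are numbers $A=A_n\ge1$ and statistics $\tilde s_j$ not involving $Y_j$ such that $|\tilde s_j|\le A$ for $j\in W$ and

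$$S_1=\operatorname{av}\mathbb E|\tilde s_j-s_n(Z_j)|^2=o_p(1),\qquad S_2=\sum_{j\in W}\mathbb E|\hat s_j-\tilde s_j|^2=o_p(1),$$

$$S_3=\operatorname{av}\sum_{i:\,i\ne j}\mathbb E|D_i\tilde s_j|^2=o_p(a^2).$$

CONDITION T. $T_n=o_p(n^{-1/2})$.

CONDITION W. $N/n=1+o_p(1)$.

2.2 THEOREM. *Let Assumption 2.1 and Conditions K, M, R, S and W hold, and let*

$$a^{-4}n^{-\alpha_*}\to0,\quad Aa^{-2}n^{1/2-2\alpha}\to0,\quad A^2n^{-1}a^{-4}b^{-2}\to0,\quad A^2n^{-2\alpha}a^{-5}b^{-1}\to0. \tag{2.1}$$

*Then*

$$\hat\chi_n=\Lambda_n+T_n+Q_n+o_p(n^{-1/2}). \tag{2.2}$$

*Hence, under Condition T, we have $\hat\chi_n=\Lambda_n+o_p(n^{-1/2})$ if and only if $Q_n=o_p(n^{-1/2})$.*

2.3 REMARK. We have $Q_n=0$ if all observations are retained, as in every theorem of Sections 6–9 of Schick (1993), or if $q_n$ is constant. His Theorem 5.3 is printed with no condition on $Q_n$, but one is needed.

To see this, let $G$ be uniform on $[0,1]$, $q_n(z)=z$ and $W=\{j:Z_j>n^{-1/4}\}$. Let $s_n$, $M_n$ and $\mu_n$ be zero, and let all auxiliary estimates equal their targets. Then all the conditions hold, including T and (2.1), with $\alpha=\alpha_*=A=1$ and $a=b=1/\log n$. However,

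$$\hat\chi_n-\Lambda_n=Q_n=\tfrac12n^{-1/4}+O_p(n^{-1/2}).$$

From now on we assume the hypotheses of Theorem 2.2. We work on the event that $N\ge n/2$ and all $R_i$ and $S_i$ are finite. This event is determined by the covariates, and its probability tends to one.

Let $H$ be the separable Hilbert space of absolutely continuous functions with finite norm (1.1). Since $g(x)^2=2\int_{-\infty}^xgg'\le\|g\|^2$,

$$|g|_\infty\le\|g\|,\qquad g\in H. \tag{2.3}$$

Put $f_a=f*k_a$ and $\lambda=-f_a'/(f_a+b)$. The first proposition collects all that we need to know about $\hat\ell$.

2.4 PROPOSITION. *The functions $\hat\ell$, $\hat\ell'$ and $\lambda$ belong to $H$, and*

(a) $|\hat\ell^{(i)}|_\infty+|\lambda^{(i)}|_\infty\le Ca^{-i-1}$ *for* $i=0,1,2$;

(b) $A\|\hat\ell-\lambda\|=o_p(1)$ *and* $\|\hat\ell'\|=o_p(n^\alpha)$;

(c) $\int(\lambda-\ell)^2\,dF\to0$.

Each coordinate of $\hat s_j$ satisfies Condition S, so we take $p=1$ until the last step of the proof. Let $d_j=\mathbb E_j\delta_j$ and

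$$\nu(g)=\operatorname{av}\tilde s_j\Big[g(\varepsilon_j-d_j)-\int g(y-d_j)\,dF(y)\Big].$$

The choice $\hat s_j=\tilde s_j=s_n=1$ satisfies Condition S and (2.1) with $A=1$ and $S_3=0$. We write $\nu_1$ for $\nu$ in this special case.

2.5 PROPOSITION. *Let $g$ be a nonrandom map from $\mathbb R$ into a separable Hilbert space with norm $|\cdot|$. Suppose $g$ is bounded by $B$ and has Lipschitz constant $L$. Let $u_j$ be a square integrable function of $(Z_j,\varepsilon_j)$ with $\mathbb Eu_j=0$. Then*

$$N\,\mathbb E|\nu(g)-\operatorname{av}u_j|^2\le\operatorname{av}\mathbb E|\tilde s_jg(\varepsilon_j-d_j)-u_j|^2+2B^2S_3+2A^2L^2R_3.$$

*For $\nu_1$ the middle term is absent, and boundedness of $g$ may be replaced by $\int|g|^2dF<\infty$.*

2.6 PROPOSITION. *Let $h=n^{-2\alpha}/a$. There is a random variable $U=O_p(n^{-1/2})$ such that, simultaneously for all $g\in H$,*

$$|\nu(g)|\le A\Big(U\|g\|+2\min\big\{h|g'|_\infty,\;h^2|g''|_\infty\big\}\Big).$$

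*Here $|g''|_\infty=\infty$ if $g$ is not twice differentiable.*

Because this bound is simultaneous, it applies to random functions $g$.

PROOF OF THEOREM 2.2. The second and fourth rates in (2.1) give $\alpha>1/4$ and

$$Aa^{-2}n^{-2\alpha}=o(n^{-1/2}),\qquad Aa^{-2}=o(n^\alpha). \tag{2.4}$$

Since $\mathbb Ed_j^2\le\mathbb E\delta_j^2$, Conditions R and S and the first rate give

$$\operatorname{av}(\delta_j^2+d_j^2)=O_p(n^{-2\alpha}),\qquad\operatorname{av}(\delta_j-d_j)^2=o_p(a^4/n), \tag{2.5}$$

$$\operatorname{av}\tilde s_j^2=O_p(1),\qquad\operatorname{av}(\hat s_j-\tilde s_j)^2=o_p(1/n). \tag{2.6}$$

Let $\Gamma(t)=\int\hat\ell(y-t)\,dF(y)$. Integration by parts, Proposition 2.4(a) and $\int|f'|\le J^{1/2}$ yield

$$|\Gamma''(t)|=\Big|\int\hat\ell'(y-t)f'(y)\,dy\Big|\le Ca^{-2}. \tag{2.7}$$

*Step 1. The slope.* We have the identity

$$\hat J+\Gamma'(0)=\operatorname{av}\big[\hat\ell'(\hat\varepsilon_j)-\hat\ell'(\varepsilon_j-d_j)\big]+\nu_1(\hat\ell')+\operatorname{av}\big[\Gamma'(0)-\Gamma'(d_j)\big].$$

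The first term is $o_p(a^{-1}n^{-1/2})$ by Proposition 2.4(a) and (2.5). The second is $o_p(n^{\alpha-1/2})+O(ha^{-3})$ by Propositions 2.4 and 2.6, where $ha^{-3}=a^{-2}\cdot a^{-2}n^{-2\alpha}$. The third is $O_p(a^{-2}n^{-\alpha})$ by (2.5) and (2.7). Thus (2.4) gives

$$\hat J+\Gamma'(0)=o_p(n^{\alpha-1/2}). \tag{2.8}$$

*Step 2. The score term.* Let $X_j=\hat\ell(\hat\varepsilon_j)-\Gamma(0)+\hat J\delta_j$. We show that

$$\operatorname{av}\hat s_jX_j=\operatorname{av}s_n(Z_j)\ell(\varepsilon_j)+o_p(n^{-1/2}). \tag{2.9}$$

By (2.3) and Proposition 2.4(a),

$$|X_j|\le|\lambda(\varepsilon_j)|+\int|\lambda|\,dF+2\|\hat\ell-\lambda\|+Ca^{-2}|\delta_j|,$$

so $\operatorname{av}X_j^2=O_p(1)$. Replacing $\delta_j$ by $d_j$ in $\hat\ell(\varepsilon_j-\delta_j)+\hat J\delta_j$ changes $X_j$ by at most $Ca^{-2}|\delta_j-d_j|$. By (2.5), (2.6) and the Cauchy–Schwarz inequality, we may therefore replace first $\hat s_j$ by $\tilde s_j$ and then $\delta_j$ by $d_j$, at a cost of $o_p(n^{-1/2})$. The left side of (2.9) becomes

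$$\nu(\lambda)+\nu(\hat\ell-\lambda)+\operatorname{av}\tilde s_j\big[\Gamma(d_j)-\Gamma(0)-\Gamma'(0)d_j\big]+\big(\hat J+\Gamma'(0)\big)\operatorname{av}\tilde s_jd_j.$$

The last three terms are $o_p(n^{-1/2})$. For the fourth, use (2.8) and $\operatorname{av}\tilde s_jd_j=O_p(n^{-\alpha})$. The third is $O_p(Aa^{-2}n^{-2\alpha})$ by (2.7), and (2.4) applies. For the second, Propositions 2.4 and 2.6 give

$$|\nu(\hat\ell-\lambda)|\le UA\|\hat\ell-\lambda\|+C\,(Aa^{-2}n^{-2\alpha})(a^{-3}n^{-2\alpha})=o_p(n^{-1/2}).$$

For the first term, apply Proposition 2.5 with $g=\lambda$ and $u_j=s_n(Z_j)\ell(\varepsilon_j)$, noting that $\int\ell\,dF=0$. Write

$$\tilde s_j\lambda(\varepsilon_j-d_j)-u_j=\tilde s_j\big[\lambda(\varepsilon_j-d_j)-\lambda(\varepsilon_j)\big]+\big[\tilde s_j-s_n(Z_j)\big]\lambda(\varepsilon_j)+s_n(Z_j)(\lambda-\ell)(\varepsilon_j).$$

As $\tilde s_j$ does not involve $\varepsilon_j$, the quantity $N\,\mathbb E|\nu(\lambda)-\operatorname{av}u_j|^2$ is at most

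$$C\Big[A^2a^{-4}(R_1+R_3)+a^{-2}S_3+S_1\int\lambda^2dF+\operatorname{av}s_n^2(Z_j)\int(\lambda-\ell)^2dF\Big]=o_p(1).$$

This proves (2.9).

*Step 3. The term involving $\psi$.* Proposition 2.5 with $g=\psi$ and $u_j=\psi(\varepsilon_j)$ gives

$$N\,\mathbb E|\nu_1(\psi)-\operatorname{av}\psi(\varepsilon_j)|^2\le C(R_1+R_3)=o_p(1).$$

With $\Psi=\int\psi'\,dF$, we have $|\int\psi(y-t)\,dF(y)+\Psi t|\le Ct^2$. Hence, by (2.5) and $\alpha>1/4$,

$$\operatorname{av}\big[\psi(\varepsilon_j-d_j)+\Psi d_j\big]=\operatorname{av}\psi(\varepsilon_j)+o_p(n^{-1/2}).$$

By (2.5) we may replace $d_j$ by $\delta_j$. Since $\psi'$ is bounded and Lipschitz, $\hat\Psi-\Psi=O_p(n^{-\alpha}+n^{-1/2})$. Therefore

$$\operatorname{av}\big[\psi(\hat\varepsilon_j)+\hat\Psi\delta_j\big]=\operatorname{av}\psi(\varepsilon_j)+o_p(n^{-1/2}). \tag{2.10}$$

*Step 4. Conclusion.* Put $e_j=1_W(j)/N-1/n$. Then $|e_j|\le2/n$ and $\sum e_j^2=1/N-1/n=o_p(1/n)$. For $c>0$,

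$$n\sum_{j=1}^ne_j^2|s_n(Z_j)|^2\le c^2n\sum_{j=1}^ne_j^2+\frac4n\sum_{j=1}^n|s_n(Z_j)|^21_{\{|s_n(Z_j)|>c\}}.$$

The functions $|s_n|^2$ are uniformly integrable, so the left side is $o_p(1)$. A conditional variance calculation now shows that the averages on the right of (2.9) and (2.10) may be replaced by averages over all $n$ indices.

The Cauchy–Schwarz inequality gives $\sum e_js_n(Z_j)=o_p(1)$. With Condition S and Chebyshev's inequality, this yields $\hat s_*=\bar s_n+o_p(1)$. Apply (2.9) to each coordinate of $\hat s_j$ and to the constant 1. We obtain

$$\begin{aligned}\operatorname{av}(\hat s_j-\hat s_*)\big[\hat\ell(\hat\varepsilon_j)+\hat J\delta_j\big]&=\operatorname{av}\hat s_jX_j-\hat s_*\operatorname{av}X_j\\&=\frac1n\sum_{j=1}^n\big(s_n(Z_j)-\bar s_n\big)\ell(\varepsilon_j)+o_p(n^{-1/2}).\end{aligned} \tag{2.11}$$

By definition, $\hat\chi_n-T_n-\operatorname{av}q_n(Z_j)$ equals $\hat M$ times the left side of (2.11) plus $\hat\mu$ times the left side of (2.10). Both left sides are $O_p(n^{-1/2})$, so Condition M gives (2.2). □

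2.7 REMARK. The form of $\hat\ell$ entered only through Proposition 2.4. The theorem therefore holds for any twice continuously differentiable score estimate that satisfies the conclusions of that proposition with some nonrandom $\lambda$. No leave-one-out stability is required of such an estimate.

**3. Proofs of the propositions.**

PROOF OF PROPOSITION 2.4. Condition K implies $k(x+u)\le e^{C|u|}k(x)$, so $k$ is positive and bounded. Moreover,

$$|k^{(i)}(x+u)-k^{(i)}(x)|\le C|u|\big(k(x)+k(x+u)\big),\qquad i=0,1,2. \tag{3.1}$$

For $|u|\le1$ this follows from the mean value theorem, and for $|u|>1$ from $|k^{(i)}|\le Ck$.

Let $\phi$ be a mixture of translates of $k_a$, such as $\hat f$ or $f_a$. Put $\ell_\phi=-\phi'/(\phi+b)$ and $v_i=a^i\phi^{(i)}/(\phi+b)$. Then $|v_i|\le C\phi/(\phi+b)$ for $i\le3$, and

$$a\ell_\phi=-v_1,\qquad a^2\ell_\phi'=v_1^2-v_2,\qquad a^3\ell_\phi''=-v_3+3v_1v_2-2v_1^3. \tag{3.2}$$

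Thus $a^{i+1}|\ell_\phi^{(i)}|\le C\min\{1,(\phi/b)^{1/2}\}$ for $i\le2$. This gives (a), the memberships in $H$, and $\|\hat\ell'\|^2\le Ca^{-5}b^{-1}=o(n^{2\alpha})$.

Let $\tilde\phi$ be a second mixture, with corresponding functions $\tilde v_i$, and put $\Delta=\sum_{i=0}^2a^i|\phi^{(i)}-\tilde\phi^{(i)}|$. We have

$$(v_i-\tilde v_i)(\phi+b)=a^i(\phi-\tilde\phi)^{(i)}-\tilde v_i(\phi-\tilde\phi),$$

and the same holds with the two mixtures exchanged. So $|v_i-\tilde v_i|\le C\Delta/(\phi+\tilde\phi+b)$ for $i=1,2$, and (3.2) gives

$$\|\ell_\phi-\ell_{\tilde\phi}\|^2\le Ca^{-3}\int\frac{\Delta^2}{(\phi+\tilde\phi+b)^2}\,dx. \tag{3.3}$$

We use this twice, each time with $\phi=\operatorname{av}k_a(\cdot-\varepsilon_j)$.

First take $\tilde\phi=f_a$. Given the covariates, $\phi^{(i)}$ is an average of $N$ independent terms with mean $f_a^{(i)}$. Hence $\mathbb E\int\Delta^2\le CN^{-1}\int k_a^2\le C/(Na)$, and

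$$\|\ell_\phi-\lambda\|^2=O_p(n^{-1}a^{-4}b^{-2}).$$

Next take $\tilde\phi=\hat f$ and put $K_j=k_a(\cdot-\varepsilon_j)+k_a(\cdot-\hat\varepsilon_j)$. By (3.1) and the Cauchy–Schwarz inequality,

$$\Delta^2\le Ca^{-2}\big(\operatorname{av}|\delta_j|K_j\big)^2\le Ca^{-2}(\phi+\hat f)\operatorname{av}\delta_j^2K_j.$$

Since $\int K_j=2$, (3.3) yields

$$\|\ell_\phi-\hat\ell\|^2\le Ca^{-5}b^{-1}\operatorname{av}\delta_j^2=O_p(n^{-2\alpha}a^{-5}b^{-1}).$$

The last two rates in (2.1) now give (b).

For (c), let $I_a=(\ell^2f)*k_a$. As $f'=-\ell f$ almost everywhere, the Cauchy–Schwarz inequality gives $(|f'|*k_a)^2\le f_aI_a$. In particular $\lambda^2f_a\le I_a$. Also,

$$k(0)f(x)\le a\int\Big|\frac{d}{dy}\big\{f(x-y)k_a(y)\big\}\Big|\,dy\le a(|f'|*k_a)(x)+Cf_a(x).$$

Hence $f\le C(f_a+a^2I_a)$. Together with $a^2\lambda^2\le C$, this gives $\lambda^2f\le CI_a$, and therefore

$$(\lambda-\ell)^2f\le\min\big\{(\lambda-\ell)^2f,\;C\ell^2f\big\}+C|I_a-\ell^2f|.$$

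The functions $f_a$, $f_a'$ and $I_a$ converge in $L_1$ to $f$, $f'$ and $\ell^2f$. So every subsequence has a further subsequence along which $\lambda\to\ell$ almost everywhere on $\{f>0\}$. Dominated convergence proves (c). □

PROOF OF PROPOSITION 2.5. Put $V_j=\tilde s_jg(\varepsilon_j-d_j)-u_j$. Neither $\tilde s_j$ nor $d_j$ involves $\varepsilon_j$, so $\nu(g)-\operatorname{av}u_j=\operatorname{av}D_jV_j$. Given the covariates, the $D_i$ are commuting orthogonal projections in $L_2$. Consequently,

$$\mathbb E\Big|\sum_{j\in W}D_jV_j\Big|^2=\sum_{i,j\in W}\mathbb E\langle D_jV_i,D_iV_j\rangle\le\sum_{i,j\in W}\mathbb E|D_iV_j|^2.$$

A diagonal term is at most $\mathbb E|V_j|^2$. For $i\ne j$, the operator $D_i$ annihilates

$$V_{j,i}=(\mathbb E_i\tilde s_j)\,g(\varepsilon_j-\mathbb E_id_j)-u_j.$$

Therefore

$$\mathbb E|D_iV_j|^2\le\mathbb E|V_j-V_{j,i}|^2\le2B^2\,\mathbb E|D_i\tilde s_j|^2+2A^2L^2\,\mathbb E|D_id_j|^2,$$

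where the term with $B$ is absent if $\tilde s_j=1$. Finally, $D_id_j=\mathbb E_jD_i\delta_j$, so $\mathbb E|D_id_j|^2\le\mathbb E|D_i\delta_j|^2$. Sum these bounds and divide by $N$. □

PROOF OF PROPOSITION 2.6. For $g\in H$, let $g_h(x)$ be the mean of $g$ over $[x-h/2,x+h/2]$. By (2.3) and the Cauchy–Schwarz inequality,

$$|g_h|_\infty\le\|g\|,\qquad|g_h'|_\infty\le\Big(h^{-1}\int(g')^2\Big)^{1/2}\le(ah)^{-1/2}\|g\|=n^\alpha\|g\|.$$

By the Riesz representation theorem, $g_h(x)=\langle\kappa(x),g\rangle$ for a nonrandom map $\kappa:\mathbb R\to H$. The two bounds say that $\kappa$ is bounded by 1 and has Lipschitz constant $n^\alpha$. Proposition 2.5 with $u_j=0$ gives

$$N\,\mathbb E\|\nu(\kappa)\|^2\le A^2+2S_3+2A^2n^{2\alpha}R_3=O_p(A^2).$$

Thus $U=\|\nu(\kappa)\|/A$ is $O_p(n^{-1/2})$. For every $g\in H$,

$$|\nu(g)|=|\langle\nu(\kappa),g\rangle+\nu(g-g_h)|\le AU\|g\|+2A|g-g_h|_\infty.$$

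By Taylor's formula, $|g-g_h|_\infty$ is at most $h|g'|_\infty$. Since the window is symmetric, it is also at most $h^2|g''|_\infty$. □
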